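\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FR}{\mathrm{FR}}
\newcommand{\ZN}{\mathbb Z_N}
\newcommand{\re}{\operatorname{Re}}

\title{The Fourier Ratio, randomness and structure: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aldaleh et al.\ showed that the Fourier ratio
\[
\FR(f)=\|\widehat f\|_1/\|\widehat f\|_2
\]
separates random signals on $\ZN$ from structured ones: it is large when $f$ is concentrated on a sparse random set, and when it is small, $f$ is close to a sum of few characters. We give short, self-contained proofs of both statements. The first was originally deduced from theorems of Bourgain and Talagrand. We obtain it from one union bound and one telescoping sum, without chaining, symmetrization or concentration inequalities. The second was originally proved by random sampling. We obtain its $L^2$ form, with half as many characters, by expanding a square. The $L^1$ and $L^\infty$ forms are also proved, with smaller constants.
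\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider a nonzero signal $f:\ZN\to\mathbb C$ and its Fourier ratio
\[
\FR(f)=\frac{\|\widehat f\|_1}{\|\widehat f\|_2},
\qquad\text{where}\quad
\widehat f(m)=\frac1{\sqrt N}\sum_{x\in\ZN}\chi(-xm)f(x),\quad \chi(t)=e^{2\pi it/N}.
\]
The main result of Aldaleh et al.\ \cite{A} has two halves. Concentration on a sparse random set forces $\FR(f)$ to be nearly maximal \cite[Theorem 1.10]{A}. In the other direction, any number $k>(\FR(f)^2-1)/\eta^2$ of characters suffices to approximate $f$ with relative $L^2$ error less than $\eta$ \cite[Theorem 1.15]{A}. Our aim is to prove both halves, at full strength, as simply as we can. The proofs use only Plancherel's identity, H\"older's inequality and calculus. References are given for credit and comparison.

\subsection{Structure of this paper} The statements come first and the proofs last.
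\begin{itemize}
\item Subsection \ref{s:notation} fixes the notation.
\item Subsection \ref{s:background} reviews the known proofs and the ideas we borrow.
\item Subsection \ref{s:random} states the lower bound for signals concentrated on random sets.
\item Subsection \ref{s:approx} states the approximation theorems.
\item Section \ref{s:proofs} contains all the proofs.
\end{itemize}

\subsection{Normalization and notation}\label{s:notation}
The norms $\|\cdot\|_p$ and $\|\cdot\|_{L^2(E)}$, $E\subset\ZN$, refer to counting measure. The norms $\|\cdot\|_{L^p(\mu)}$ and the inner product
\[
\langle F,G\rangle=\frac1N\sum_{m\in\ZN}F(m)\overline{G(m)}
\]
refer to the uniform probability measure $\mu$. The characters $\varphi_x(m)=\chi(-xm)$, $x\in\ZN$, have modulus one and form an orthonormal basis of $L^2(\mu)$. Logarithms are natural.

\subsection{Background and earlier proofs}\label{s:background}
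The proof of \cite[Theorem 1.10]{A} quotes a form of Talagrand's theorem \cite{T}, which compares the $L^1$ and $L^2$ norms on the span of a random set of characters. For sparser sets it quotes Bourgain's $\Lambda(p)$ theorem \cite{B}. All the difficulty lies in these inputs. Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT} obtained a comparison of this kind from majorizing measures. As they do, we work in $L^p$ with $p$ near $1$ and finish with H\"older's inequality.

The closest work, and the simplest approach known to us, is that of Burstein, Iosevich and Krause \cite{BIK1,BIK2,BIK3}. They refine a greedy approximation through a sequence of scales, pay for all corrections with one convex potential, and count the weighted histories of these corrections. The potential comes from a smooth $L^q$ space in their proof of Bourgain's theorem \cite{BIK1}, and from entropy in \cite{BIK2,BIK3}. For the $L^1$--$L^2$ comparison \cite{BIK3}, the histories control a Rademacher process obtained by symmetrizing an empirical second moment.

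The idea of combining a single potential with a count of approximants is theirs. What we add is the observation that, for the present theorem, no second moment needs to be estimated. It suffices that each approximant have \emph{one} of its largest values outside the random set. This dispenses with the scales, the weighted histories, the symmetrization and the Rademacher process. The union bound that remains is of the ``Occam's razor'' type \cite{BEHW}. We do not reprove the $\Lambda(p)$ theorem or the two-sided sampling estimates of those papers.

The approximation theorems of \cite{A} are proved by averaging randomly chosen characters, which is Maurey's method \cite{P}. The classical deterministic alternative, associated with Stechkin, keeps the $k$ largest coefficients. It appears in this setting in \cite[Lemma 1]{BIN} and \cite[(1.5)]{BIK2}, and we compare it with our argument in Remark \ref{r:stechkin}.

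We also use the classical smoothness inequality for $L^q$ (see, e.g., \cite{BCL}). Its short proof is included.

\begin{lemma}\label{l:smooth}
Let $q>2$ and $p=q/(q-1)$, and write $\|\cdot\|=\|\cdot\|_{L^q(\mu)}$. Put $F^\sharp=\|F\|^{2-q}|F|^{q-2}F$, with $0^\sharp=0$. Then $\langle F^\sharp,F\rangle=\|F\|^2$, $\|F^\sharp\|_{L^p(\mu)}=\|F\|$, and
\begin{equation}\label{e:smooth}
\|F+G\|^2\le\|F\|^2+2\re\langle F^\sharp,G\rangle+q\|G\|^2
\end{equation}
for all $F,G:\ZN\to\mathbb C$.
\end{lemma}

\subsection{Signals concentrated on random sets}\label{s:random}
Only one property of the random set matters.

\begin{definition}
Let $0<\delta<1$. A random set $M\subset\ZN$ is \emph{$\delta$-spread} if $\mathbb P(S\subset M)\le\delta^{|S|}$ for every $S\subset\ZN$.
\end{definition}

In \cite{A}, a set is called generic if its points are selected independently with a common probability. Such a set is $\delta$-spread when that probability is at most $\delta$. A uniformly random set of fixed size at most $\delta N$ is also $\delta$-spread, and hence so is any generic set conditioned on $|M|\le\delta N$.

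\begin{theorem}\label{t:random}
Let $M\subset\ZN$ be $\delta$-spread, and put
\[
K=\left\lceil\frac{3\log(7N)}{\log(1/\delta)}\right\rceil,
\qquad D=24\sqrt{K\log(eK)}.
\]
With probability at least $1-1/N$, every nonzero $f:\ZN\to\mathbb C$ and every $r\in[0,1)$ with $\|f\|_{L^2(M^c)}\le r\|f\|_2$ satisfy
\begin{equation}\label{e:random}
\FR(f)\ge\sqrt N\left(\frac{1-r}{D}-r\right).
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1.10 of \cite{A} asserts \eqref{e:random}, with probability $1-o(1)$, for $\delta=\gamma_0/\log N$ and with $C_T\sqrt{\log N\log\log N}$ in place of $D$. Here $\gamma_0\in(0,1)$ and $C_T>0$ are constants. For this $\delta$ we have $K=O(\log N/\log\log N)$, so
\[
D=O\big(\sqrt{\log N}\big).
\]
That theorem therefore follows, whatever the values of $\gamma_0$ and $C_T$, and its iterated logarithm is unnecessary. For $\delta=N^{-\varepsilon}$, the quantity $D$ is bounded in terms of $\varepsilon$ alone, which gives \cite[Remark 1.11]{A}. For fixed $\delta$ we recover Talagrand's order $\sqrt{\log N\log\log N}$.
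\end{remark}

\subsection{Approximation by polynomials with few terms}\label{s:approx}
For an integer $k\ge1$, let $P_kf$ be the sum of the $k$ terms of largest modulus in the expansion $f(x)=N^{-1/2}\sum_m\widehat f(m)\chi(mx)$. Ties are broken arbitrarily, and $P_kf=f$ if $k\ge N$. Thus $P_kf$ has the form $\sum_{i=1}^kc_i\chi(m_ix)$.

\begin{theorem}\label{t:L2}
For every nonzero $f:\ZN\to\mathbb C$ and every integer $k\ge1$,
\begin{equation}\label{e:L2}
\|f-P_kf\|_2^2\le\frac{\FR(f)^2-1}{2k}\,\|f\|_2^2.
\end{equation}
In particular, if $\eta>0$ and $k>(\FR(f)^2-1)/(2\eta^2)$, then $\|f-P_kf\|_2<\eta\|f\|_2$.
\end{theorem}

This is \cite[Theorem 1.15]{A} with the threshold for $k$ halved.

\begin{remark}\label{r:stechkin}
The truncation estimates of \cite{BIN,BIK2} bound the squared relative error by $\FR(f)^2/k$, and an extra optimization gives $\FR(f)^2/(4k)$ \cite[Theorem 2.5]{FR}. Neither bound tends to zero as $\FR(f)\to1$, so neither yields all of \cite[Theorem 1.15]{A}. We use the same classical approximant, but compare its error directly with the off-diagonal terms of $\|\widehat f\|_1^2$. This takes one line and produces the $-1$.
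\end{remark}

\begin{remark}
By Cauchy--Schwarz and \eqref{e:L2},
\[
\|f-P_kf\|_1^2\le N\|f-P_kf\|_2^2\le\frac{N}{2k}\|\widehat f\|_1^2 .
\]
Hence $\|f-P_kf\|_1<\eta\|f\|_1$ whenever $k>\frac12(\|\widehat f\|_1/\|f\|_1)^2N/\eta^2$. This is \cite[Theorem 1.17]{A} with $\frac12$ in place of $32\pi$.
\end{remark}

A few more lines give the best constant, although it is not needed for the results of \cite{A}.

\begin{theorem}\label{t:sharp}
Inequality \eqref{e:L2} holds with $4k-2$ in place of $2k$. Equality then occurs when $\widehat f$ is the indicator function of a set of $2k$ frequencies.
\end{theorem}

Finally, Lemma \ref{l:smooth} also gives \cite[Theorem 1.12]{A}, with $2e$ in place of $8$. We include this for completeness. The method is the known Chebyshev greedy algorithm (see \cite{DKT,Tem}), and we only keep track of the constant.

\begin{theorem}\label{t:Linfty}
Let $f:\ZN\to\mathbb C$ be nonzero, let $\eta>0$, and let $k$ be an integer with
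\[
k>2e\left(\frac{\|\widehat f\|_{L^1(\mu)}}{\|f\|_\infty}\right)^2\frac{N\log(4N)}{\eta^2}.
\]
Then some linear combination $P$ of at most $k$ characters satisfies $\|f-P\|_\infty<\eta\|f\|_\infty$.
\end{theorem}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Lemma \ref{l:smooth}}
The two identities follow from the definition. If $F=cG$ with $c$ real, then \eqref{e:smooth} reduces to $(c+1)^2\le c^2+2c+q$. Otherwise $w(s)=\|F+sG\|^q$ is positive and $C^2$ on $\mathbb R$. Differentiating twice and applying H\"older's inequality,
\[
w''\le q(q-1)\int|F+sG|^{q-2}|G|^2\,d\mu\le q(q-1)\,w^{1-2/q}\|G\|^2 .
\]
Since $2/q<1$, the function $\psi=w^{2/q}$ satisfies $\psi''\le\frac2q w^{2/q-1}w''\le2q\|G\|^2$. Also $\psi'(0)=2\re\langle F^\sharp,G\rangle$, so Taylor's formula for $\psi(1)$ gives \eqref{e:smooth}. \qed

\subsection{Proof of Theorem \ref{t:random}}
Let $q=4\log(eK)\ge4$, and use the notation of Lemma \ref{l:smooth}. Define
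\[
Z=\big\{z\in N^{-1/2}(\mathbb Z+i\mathbb Z):|z|\le3\big\},
\qquad
\mathcal F_t=\Big\{\frac1q\sum_{j=1}^tz_j\varphi_{x_j}:z_j\in Z,\ x_j\in\ZN\Big\},
\]
with $\mathcal F_0=\{0\}$. Each $\mathcal F_t$ contains $0$. Since $|Z|\le(6\sqrt N+1)^2\le49N$, we have $|\mathcal F_t|\le(7N)^{2t}$. To each $F$ we attach the signal $g_F(x)=\langle F^\sharp,\varphi_x\rangle$.

\subsubsection{The union bound}
For $1\le t<N/K$ and $F\in\mathcal F_t$, fix a set $S(F,t)$ of $Kt$ points at which $|g_F|$ is largest. These sets do not depend on $M$. The probability that $M$ contains at least one of them is therefore at most
\[
\sum_{t\ge1}(7N)^{2t}\delta^{Kt}\le\sum_{t\ge1}(7N)^{-t}\le\frac1N .
\]
From now on, assume that $M$ contains none of them. The rest of the proof is deterministic.

\subsubsection{The telescoping sum}
Let $h\ne0$ be supported in $M$, and put $u=\sqrt N\,\widehat h=\sum_xh(x)\varphi_x$. Scale $h$ so that $\|u\|_{L^p(\mu)}=1$. By H\"older's inequality,
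\[
\Psi(F):=\|F\|^2-2\re\langle u,F\rangle\ge\|F\|^2-2\|F\|\ge-1 .
\]
Let $F_t$ minimize $\Psi$ on $\mathcal F_t$, and put $\varepsilon_t=\|h-g_{F_t}\|_\infty$. Since $\Psi(F_t)\le\Psi(0)=0$, we have $\|F_t\|\le2$.

Choose $x$ so that $d=h(x)-g_{F_t}(x)=\langle u-F_t^\sharp,\varphi_x\rangle$ has modulus $\varepsilon_t$. Then $|d|\le1+\|F_t\|\le3$. Rounding the real and imaginary parts of $d$ toward zero gives $z\in Z$ with $|z-d|^2\le2/N$. As $F_t+z\varphi_x/q\in\mathcal F_{t+1}$, inequality \eqref{e:smooth} yields
\[
q\big(\Psi(F_{t+1})-\Psi(F_t)\big)\le|z|^2-2\re(d\bar z)=|z-d|^2-|d|^2\le\frac2N-\varepsilon_t^2 .
\]
Summing, and using $\Psi(F_0)=0$ and $\Psi(F_N)\ge-1$, we get
\begin{equation}\label{e:telescope}
\sum_{t=0}^{N-1}\varepsilon_t^2\le q+2 .
\end{equation}

\subsubsection{One zero of $h$ controls the tail}
Let $b_1\ge\dots\ge b_N$ be the values of $|h|$. We claim that
\[
b_{Kt+1}\le2\varepsilon_t\qquad(0\le t<N/K).
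\]
For $t=0$ this holds because $\varepsilon_0=b_1$. For $t\ge1$, the set $S(F_t,t)$ contains a point $y\notin M$. There $h(y)=0$, so $|g_{F_t}(y)|\le\varepsilon_t$. Outside the $Kt$ points of $S(F_t,t)$ we thus have $|g_{F_t}|\le\varepsilon_t$, and hence $|h|\le2\varepsilon_t$. This proves the claim.

Group the $b_j$ into consecutive blocks of length $K$, the last possibly shorter. By \eqref{e:telescope},
\begin{equation}\label{e:Lp}
\|u\|_{L^2(\mu)}^2=\sum_jb_j^2\le K\sum_{0\le t<N/K}b_{Kt+1}^2\le4K(q+2)\le6Kq\,\|u\|_{L^p(\mu)}^2 .
\end{equation}

\subsubsection{The bound on $\FR(f)$}
Note that $6Kq=24K\log(eK)\le24K^2\le24^{1+2\log K}=24^{(q-2)/2}$. Inserting H\"older's inequality $\|u\|_{L^p(\mu)}\le\|u\|_{L^1(\mu)}^{1-2/q}\|u\|_{L^2(\mu)}^{2/q}$ into \eqref{e:Lp}, we find
\[
\frac{N}{\FR(h)^2}=\frac{\|u\|_{L^2(\mu)}^2}{\|u\|_{L^1(\mu)}^2}\le(6Kq)^{1+\frac2{q-2}}\le24\cdot6Kq=D^2 .
\]
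So $\|\widehat h\|_1\ge\sqrt N\|h\|_2/D$ for every $h$ supported in $M$.

Given $f$ and $r$ as in the theorem, take $h=1_Mf$. Then $\|f-h\|_2\le r\|f\|_2$ and $\|h\|_2\ge(1-r)\|f\|_2$. By Cauchy--Schwarz and Plancherel,
\[
\|\widehat f\|_1\ge\|\widehat h\|_1-\sqrt N\|f-h\|_2\ge\sqrt N\left(\frac{1-r}D-r\right)\|f\|_2,
\]
which is \eqref{e:random}. \qed

\subsection{Proof of Theorem \ref{t:L2}}
Let $a_1\ge\dots\ge a_N$ be the values of $|\widehat f|$. Each $a_j$ with $j>k$ has at least $k$ predecessors, none smaller than itself. Hence, by Plancherel,
\[
\big(\FR(f)^2-1\big)\|f\|_2^2=\Big(\sum_ja_j\Big)^2-\sum_ja_j^2=2\sum_{i<j}a_ia_j\ge2k\sum_{j>k}a_j^2=2k\|f-P_kf\|_2^2 .
\]
This is \eqref{e:L2}. \qed

\subsection{Proof of Theorem \ref{t:sharp}}
With $a_j$ as above, we must show that
\[
Q(a)=2\sum_{i<j}a_ia_j-(4k-2)\sum_{j>k}a_j^2\ge0 .
\]
This is clear if $k\ge N$ or $a_{k+1}=0$. Otherwise, scale so that $a_{k+1}=1$, which places $a$ in $[1,\infty)^k\times[0,1]^{N-k}$. On this region $Q$ is nondecreasing in each of the first $k$ variables and concave in each of the others. Without increasing $Q$, we may therefore move the first $k$ variables to $1$, and then each of the others in turn to $0$ or $1$. If the resulting vector has $n$ ones, then
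\[
Q(a)\ge n(n-1)-(4k-2)(n-k)=(n-2k)(n-2k+1)\ge0,
\]
since $n$ is an integer. The same computation with $n=2k$ gives the case of equality. \qed

\subsection{Proof of Theorem \ref{t:Linfty}}
Use Lemma \ref{l:smooth} with $q=2\log(4N)>2$. The moduli of the coefficients of $f$ in the basis $(\varphi_x)$ sum to $A=\sqrt N\|\widehat f\|_{L^1(\mu)}$. Starting from $V_0=\{0\}$, we construct spaces $V_j$ spanned by at most $j$ characters.

Let $R_j$ be an element of $f+V_j$ of least norm $\|\cdot\|$. Then $\langle R_j^\sharp,G\rangle=0$ for all $G\in V_j$, since otherwise, by \eqref{e:smooth}, adding a suitable small multiple of $G$ would lower the norm. Hence
\[
\|R_j\|^2=\langle R_j^\sharp,f\rangle\le A|d|,
\]
where $d=\langle R_j^\sharp,\varphi_x\rangle$ and $x$ is chosen to maximize $|d|$. Let $V_{j+1}=V_j+\mathbb C\varphi_x$. By \eqref{e:smooth},
\[
\|R_{j+1}\|^2\le\Big\|R_j-\frac dq\varphi_x\Big\|^2\le\|R_j\|^2-\frac{|d|^2}q\le\|R_j\|^2-\frac{\|R_j\|^4}{qA^2}.
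\]
Thus $\rho_j=\|R_j\|^2/(qA^2)$ satisfies $\rho_{j+1}\le\rho_j-\rho_j^2\le\rho_j/(1+\rho_j)$, and induction gives $\rho_j\le1/j$ for $j\ge1$. For $P=f-R_k\in V_k$ we conclude that
\[
\|f-P\|_\infty^2\le N^{2/q}\|R_k\|^2\le\frac{eqA^2}{k}<\eta^2\|f\|_\infty^2,
\]
by the hypothesis on $k$. \qed

\end{document}
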